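# METRIC REGULARITY OF SEMI-INFINITE SYSTEMS WITH RECOURSE OVER ARBITRARY COMPACT INDEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $b(t)\in A(t)x+B(t)u(t)+F(u(t))$, $t\in T$, with continuous coefficients over an arbitrary compact Hausdorff space $T$. The unknowns are $x\in\mathbb R^n$ and a continuous vector function $u$. The mapping $F$ acts between finite-dimensional spaces and has a closed, locally contractible, possibly nonconvex graph. We prove an exact formula for the modulus of metric regularity. It involves at most $n+1$ indices at a time, and normal cones defined by an extension property of $T$. For semialgebraic $F$, this property reduces to extension problems for finitely many polyhedra. For semialgebraic systems with constant data, two infinite index spaces always give the same moduli if and only if the same compact polyhedra are absolute extensors for both. In particular, the dimension of $T$ does not decide regularity. When $x$ is absent, we also obtain a theorem of Eckart–Young type.

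**Key Words.** Semi-infinite programming, recourse, metric regularity, conditioning, absolute extensor.

**AMS Subject Classification.** 49J53, 90C34, 49K40, 54C20, 55M10.

## 1 Introduction

How does the conditioning of infinitely many constraints depend on the space that indexes them? We answer this question for a large class of nonconvex systems in which some of the variables may be adjusted continuously to the index.

A mapping $\mathbf F:X\rightrightarrows Y$ between Banach spaces is *metrically regular* at $\bar x$ for $\bar y\in\mathbf F(\bar x)$, with constant $\kappa$, if
$$d(x,\mathbf F^{-1}(y))\le\kappa\, d(y,\mathbf F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$
The infimum of these constants is the modulus $\operatorname{reg}\mathbf F(\bar x\,|\,\bar y)$. The radius $\operatorname{rad}\mathbf F(\bar x\,|\,\bar y)$ is the infimum of the norms of the bounded linear operators $l$ for which $\mathbf F+l$ is not metrically regular at $\bar x$ for $\bar y+l\bar x$. We omit the reference point when it is understood, and put $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. The following facts can be found in [8], [9].

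**Theorem 1.1.** *Let $\mathbf F$ have closed graph.*

(i) *The modulus is the infimum of the $\kappa$ such that $d(x,\mathbf F^{-1}(y'))\le\kappa\|y'-y\|$ for all $(x,y)\in\operatorname{gph}\mathbf F$ near $(\bar x,\bar y)$ and all $y'$ near $\bar y$.*

(ii) (Lyusternik–Graves) *Adding a function whose value and strict derivative at $\bar x$ vanish does not change the modulus.*

(iii) $\operatorname{rad}\mathbf F\ge1/\operatorname{reg}\mathbf F$.

Equality holds in (iii) in finite dimensions [8], but not in general; see [14]. Gfrerer and Kruger [13] recovered it in Asplund spaces by admitting Lipschitz perturbations.

Cánovas, Dontchev, López and Parra [3] proved equality for linear inequalities $a(t)^{\mathsf T}x\ge b(t)$ indexed by a compact Hausdorff space, together with finitely many equations. They also computed the modulus. In the absence of equations, its reciprocal is the distance from the origin to the convex hull of the active vectors $a(t)$. For more general convex-valued constraints they compared the modulus of the system with the moduli of its members, and obtained an inequality that can be strict [3, Theorem 1.5].

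Exact dual formulas are known for convex graphs [15], in Asplund spaces [19], and for Lipschitz constraints with values in a convex cone [20]. They do not cover nonconvex pointwise constraints on an unknown continuous function. In $L^\infty$ one can pass from individual constraints to the system by measurable selection; see [4]. For continuous functions there are topological obstacles. For instance, the openness of multiplication depends on the dimension of the domain [18].

Let $T$ be a nonempty compact Hausdorff space, not necessarily metrizable or finite-dimensional. We consider the system
$$b(t)\in A(t)x+B(t)u(t)+F_t(u(t))\quad\text{for all }t\in T.\tag{1.2}$$
Here $x\in\mathbb R^n$, $u\in\mathcal C(T,\mathbb R^k)$ and $b\in\mathcal C(T,\mathbb R^m)$, the matrix functions $A$ and $B$ are continuous, and $F_t:\mathbb R^k\rightrightarrows\mathbb R^m$. The cases $n=0$ and $k=0$ are allowed. As in adjustable robust optimization [1], $x$ is chosen before $t$ is known and $u$ is the *recourse*. Our standing assumption is:

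**(H)** *The assignment $t\mapsto F_t$ is locally constant, and each set $G_t:=\operatorname{gph}F_t$ is closed and locally contractible.*

Closed convex sets, closed semialgebraic sets, and graphs and hypographs of continuous functions are locally contractible. Thus complementarity, disjunctive and rank constraints are admitted. The linear system of [3] is the case $k=0$, with $F_t=-\mathbb R_+$ for the inequalities and $F_t=\{0\}$ at finitely many isolated indices.

Let $\mathbf F(x,u)$ be the set of continuous $b$ satisfying (1.2). The spaces $\mathbb R^n$, $\mathbb R^k$ and $\mathbb R^m$ carry arbitrary norms $\|\cdot\|$, with duals $\|\cdot\|_*$. We measure $b$ by $\|b\|_\infty$ and $(x,u)$ by $\max\{\|x\|,\|u\|_\infty\}$. Two examples show what a formula for $\operatorname{reg}\mathbf F$ has to detect.

**Example 1.2.** The scalar inequality $|u|\ge b$ has modulus $1$ at the origin. Over $T=[-1,1]$ it is not metrically regular there. Indeed, let $r,s>0$. The function $u(t)=rt$ has residual $s$ for $b(t)=r|t|+s$, while every continuous solution has constant sign and so lies at distance at least $r$ from $u$.

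More generally, let $\omega_1\ge\dots\ge\omega_k>0$, give $\mathbb R^k$ the maximum norm, and consider
$$a(t)^{\mathsf T}x+\sum_{j=1}^k\omega_j|u_j(t)|\ge b(t),\quad t\in T.$$
Let $d(t)$ be the least covering dimension of a closed neighborhood of $t$. We will see that, at the origin,
$$\frac1{\operatorname{reg}\mathbf F}=\inf\Big\{\Big\|\sum_i\lambda_ia(t_i)\Big\|_*+\sum_i\lambda_i\sum_{j>d(t_i)}\omega_j\ \Big|\ t_i\in T,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.\tag{1.3}$$
□

**Example 1.3.** Let $p$ be a prime, let $u(t)\in\mathbb C^{p+1}$, and consider at the origin the system
$$\operatorname{rank}\begin{pmatrix}u_0(t)&\cdots&u_{p-1}(t)\\u_1(t)&\cdots&u_p(t)\end{pmatrix}\le1,\qquad\|u(t)\|\ge b(t),\quad t\in T.\tag{1.4}$$
The Pontryagin surfaces $\Pi_q$, one for each prime $q$, are compact metric spaces of dimension two. We will see that (1.4) is metrically regular over $\Pi_q$ exactly when $q\ne p$. □

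In Section 2 we compute the modulus of (1.2) under (H). As in [3], one has to combine normals at different indices, but the normals available at $t$ now depend on the topology of $T$ near $t$. In Section 3 we prove the radius equality for $n=0$ and, for semialgebraic constraints, identify the properties of $T$ on which the modulus depends. Section 4 replaces the linear terms in (1.2) by smooth ones.

## 2 Metric regularity of systems with recourse

Put $Z=\mathbb R^k\times\mathbb R^m$, with Euclidean norm $|\cdot|$, unit sphere $\mathbb S$ and open balls $\mathbb B(z,r)$. The word *map* means a continuous function. A *section* is a map $z=(u,v):T\to Z$ with $z(t)\in G_t$ for all $t$. We fix $\bar b\in\mathbf F(\bar x,\bar u)$ and the corresponding section
$$\bar z=(\bar u,\ \bar b-A\bar x-B\bar u).$$

Below, $Q$ is a nonempty compact Hausdorff space, and $G\subset Z$ is closed and locally contractible. There is then a retraction $R$ of an open neighborhood of $G$ onto $G$ [7, IV.8]. We use two standard consequences.

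**(R1)** If $w$ stays bounded and $d(w,G)\to0$, then $|R(w)-w|\to0$.

**(R2)** Let $P\subset Q$ be closed and $\mathcal O\subset Q\times Z$ open. Let $H:(Q\times\{0\})\cup(P\times[0,1])\to G$ be a map with $(t,H(t,\lambda))\in\mathcal O$ throughout. Then $H(\cdot,1)$ extends from $P$ to a map $Q\to G$ with graph in $\mathcal O$.

To see (R2), extend $H$ to a map $\tilde H:Q\times[0,1]\to Z$. For some open $V\supset P$, the composition $R\tilde H$ is defined and satisfies the inclusion on $V\times[0,1]$. Take $t\mapsto R\tilde H(t,\theta(t))$, where $\theta:Q\to[0,1]$ is a map equal to $1$ on $P$ and to $0$ outside $V$.

**Definition 2.1.** Let $\varphi:Z\to\mathbb R$ be concave and $C^1$, let $z\in G$, and put $O=\{w\in G\mid\varphi(w)>\varphi(z)\}$. The point $z$ is *$Q$-critical* for $\varphi$ if there is $\varepsilon>0$ with the following property: for every $\delta\in(0,\varepsilon]$, some map from a closed, possibly empty, subset of $Q$ into $O\cap\mathbb B(z,\delta)$ has no extension $Q\to O\cap\mathbb B(z,\varepsilon)$.

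Let $\hat N_Q(G,z)$ be the cone of the gradients $\nabla\varphi(z)$ of all such functions $\varphi$. Let $N_Q(G,\cdot)$ be the mapping whose graph is the closure of the graph of $\hat N_Q(G,\cdot)$. Finally, put
$$N(t)=\bigcap\{N_Q(G_t,\bar z(t))\mid Q\text{ is a closed neighborhood of }t\text{ in }T\}.$$

Passing to a closed subset of $Q$ can only decrease $N_Q$. The graph of $N$ is closed, since a neighborhood of $t$ is also a neighborhood of all nearby indices.

If $Q$ is a point, the critical points are the local maximizers, and $N_Q$ is the limiting normal cone of [19]. If $G$ is convex, then $O\cap\mathbb B(z,\varepsilon)$ is empty or contractible. By (R2), $N_Q$ is then the normal cone of convex analysis for every $Q$.

Definition 2.1 is modeled on the microsupport of Kashiwara and Schapira [17], its truncations [16], and Vichery's subdifferential [21], with an extension problem in place of local cohomology. Lemma 2.2 plays the part of the noncharacteristic deformation lemma of [17], and Lemma 2.3 produces deformations like those that define the weak slope [6].

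To avoid restrictions on $Q$, we subdivide the target space. We use grids of congruent closed cubes in $Z$, colored by the parities of their grid coordinates. There are $J=2^{k+m}$ colors, and distinct cubes of the same color are disjoint.

**Lemma 2.2.** *Let $\xi\in\mathbb S$, $a\in Z$, $r>0$, $0\le h\le r$, $0<\gamma<1$ and $W=\mathbb B(a,5r/\gamma)$. Assume that $|\xi'-\xi|>\gamma$ whenever $w\in G\cap W$ and $\xi'\in\hat N_Q(G,w)$. Let $P_0\subset P$ be closed subsets of $Q$, and let $\alpha:P\to G\cap\mathbb B(a,r)$ be a map with $\langle\xi,\alpha-a\rangle>h$ on $P_0$. Then $\alpha$ is homotopic in $G\cap W$, relative to $P_0$, to a map $\beta$ with $\langle\xi,\beta-a\rangle>h$ on $P$.*

**Proof.** Let $\chi(\tau)$ equal $0$ for $\tau\le0$, $\tau^2/(2r)$ for $0\le\tau\le r$, and $\tau-r/2$ for $\tau\ge r$. For $|s|\le r$ put
$$\varphi_s(w)=\langle\xi,w-a\rangle-s-\chi(\gamma|w-a|-2r-s)\tag{2.1}$$
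and $O_s=\{w\in G\mid\varphi_s(w)>0\}$. The function $\varphi_s$ is concave and $C^1$, with $|\nabla\varphi_s-\xi|\le\gamma$. It is nonincreasing in $s$, and independent of $s$ where $|w-a|\ge4r/\gamma$. Moreover, $\varphi_s(w)\le\langle\xi,w-a\rangle-s$, with equality on $\mathbb B(a,r)$.

Let $\mathcal S$ be the set of $s\in[-r,h]$ for which $\alpha$ is homotopic in $G\cap W$, relative to $P_0$, to a map into $O_s$. We need $h\in\mathcal S$. We have $-r\in\mathcal S$, and by the compactness of $P$ no $s<h$ is the largest element of $\mathcal S$. It therefore suffices to show that $s:=\sup\mathcal S$ belongs to $\mathcal S$. We may assume $s>-r$.

For $s'<s$, the difference $O_{s'}\setminus O_s$ lies in the compact set
$$E_{s'}=\{w\in G\mid|w-a|\le4r/\gamma,\ \varphi_s(w)\le0\le\varphi_{s'}(w)\}.$$
As $s'\uparrow s$, these sets decrease to
$$E=\{w\in G\mid|w-a|\le4r/\gamma,\ \varphi_s(w)=0\}.$$
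If $E$ is empty, then $O_{s'}=O_s$ for $s'$ near $s$, and we are done.

Otherwise, note that no point of $E$ is $Q$-critical for $\varphi_s$. A finite covering of $E$ gives, for each $\varepsilon>0$, a $\delta>0$ such that the following holds for all $w\in E$:
$$\text{maps from closed subsets of }Q\text{ into }O_s\cap\mathbb B(w,\delta)\text{ extend to maps }Q\to O_s\cap\mathbb B(w,\varepsilon).\tag{2.2}$$
Choose $\varepsilon_J>0$ so that $R$ maps the $2\varepsilon_J$-neighborhood of $E$ into $W$. For $i=J-1,\dots,0$, choose $0<\varepsilon_i\le\varepsilon_{i+1}/6$ so that (2.2) holds with $(\delta,\varepsilon)=(3\varepsilon_i,\varepsilon_{i+1}/2)$. Take $s'\in\mathcal S$ with $s'<s$ and $d(\cdot,E)<\varepsilon_0$ on $E_{s'}$. Let $\alpha':P\to O_{s'}\cap W$ be a corresponding map, and put
$$P'=\{t\in P\mid d(\alpha'(t),E)\le\varepsilon_0\},\qquad D_0=P_0\cup\{t\in P\mid d(\alpha'(t),E)\ge\varepsilon_0\}.$$
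Then $\alpha'(D_0)\subset O_s$.

Take a grid of cubes of diameter $\varepsilon_0$. For a cube $K$ put $P_K=P'\cap(\alpha')^{-1}(K)$; only finitely many of these sets are nonempty. Let $D_i$ be the union of $D_0$ and the sets $P_K$ of the first $i$ colors. Starting from $\beta=\alpha'$ on $D_0$, we extend $\beta$ successively to maps $D_i\to O_s$ with $|\beta-\alpha'|<\varepsilon_i$.

Suppose that $K$ has color $i+1$ and $P_K\ne\emptyset$. There is $w\in E$ with $|\alpha'-w|\le2\varepsilon_0$ on $P_K$, and so $\beta(D_i\cap P_K)\subset\mathbb B(w,3\varepsilon_i)$. By (2.2), $\beta$ extends over $P_K$ with values in $O_s\cap\mathbb B(w,\varepsilon_{i+1}/2)$. There we have
$$|\beta-\alpha'|<\varepsilon_{i+1}/2+2\varepsilon_0<\varepsilon_{i+1}.$$
The sets $P_K$ of one color are disjoint, so these extensions fit together.

We end with a map $\beta:P=D_J\to O_s$. The homotopy $R((1-\lambda)\alpha'+\lambda\beta)$ stays in $G\cap W$ and is stationary on $P_0$. Hence $s\in\mathcal S$. □

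**Lemma 2.3.** *Let $z^\circ\in G$ and $\xi\in\mathbb S\setminus N_Q(G,z^\circ)$. There are $\delta>0$ and $L\ge1$ with the following property. Given a closed set $P\subset Q$, maps $z:P\to G\cap\mathbb B(z^\circ,\delta)$ and $\theta:P\to[0,\delta]$, and $\eta>0$, there is a map $z':P\to G$ that equals $z$ where $\theta=0$ and satisfies*
$$|z'-z|\le L\theta+\eta,\qquad\langle\xi,z'-z\rangle\ge\theta-\eta\quad\text{on }P.$$

**Proof.** Choose $\gamma\in(0,1)$ so that $|\xi'-\xi|>\gamma$ for all $\xi'\in\hat N_Q(G,w)$ with $w\in G\cap\mathbb B(z^\circ,2\gamma)$. Put $L=2(11/\gamma)^J$. We first show that, for any map $z:P\to G\cap\mathbb B(z^\circ,\gamma)$ and any $0<h\le\gamma/L$, some map $z':P\to G$ satisfies
$$|z'-z|\le Lh,\qquad\langle\xi,z'-z\rangle\ge h.\tag{2.3}$$

Put $r_i=2(11/\gamma)^ih$ and take a grid of cubes of diameter $\mu=h/(2J)$. Let $P_i$ be the preimage under $z$ of the cubes of the first $i$ colors. Starting with $z_0=z$ and $P_0=\emptyset$, we construct maps $z_i:P\to G$ such that
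$$|z_i-z|<r_i\ \text{ on }P,\qquad\langle\xi,z_i-z\rangle>2h-2i\mu\ \text{ on }P_i.$$

Let $K$ have color $i+1$, with $P_K:=z^{-1}(K)\ne\emptyset$, and pick $a\in z(P_K)$. Then $z_i(P_K)\subset\mathbb B(a,2r_i)$, and
$$\langle\xi,z_i-a\rangle>2h-(2i+1)\mu\quad\text{on }P_K\cap P_i.$$
Since $\mathbb B(a,10r_i/\gamma)\subset\mathbb B(z^\circ,2\gamma)$, Lemma 2.2 applies with $r=2r_i$. It deforms $z_i|_{P_K}$, relative to $P_K\cap P_i$, until the last inequality holds on all of $P_K$. During the deformation, the distance from $z$ remains below $10r_i/\gamma+\mu\le r_{i+1}$.

These deformations and the stationary one on $P_i$ form a homotopy on $P_{i+1}$. By (R2), its final map extends to a map $z_{i+1}$ with the required properties. The map $z_J$ satisfies (2.3).

Now put $\delta=\gamma/(L+1)$. Starting from $z$, apply (2.3) $\nu$ times with $h=\delta/\nu$. Interpolate the resulting maps piecewise affinely to obtain $H:P\times[0,\delta]\to Z$. Then
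$$|H(t,\lambda)-z(t)|\le L\lambda,\qquad\langle\xi,H(t,\lambda)-z(t)\rangle\ge\lambda,\qquad d(H(t,\lambda),G)\le Lh.$$
By (R1), the map $z'(t)=R(H(t,\theta(t)))$ has the stated properties when $\nu$ is large. □

Let $\mathcal N=\{(t,\xi)\in T\times\mathbb S\mid\xi\in N(t)\}$. This set is compact.

**Lemma 2.4.** *Let $\mathcal K\subset T\times\mathbb S$ be compact and disjoint from $\mathcal N$. There are $\delta>0$ and $L\ge1$ with the following property. Let $z$ be a section with $|z-\bar z|_\infty\le\delta$, let $T'\subset T$ be closed, let $\xi:T'\to\mathbb S$ be a map, and let $0<h\le\delta$ and $\eta>0$. Then some section $z'$ satisfies $|z'-z|_\infty\le Lh$ and, for $t\in T'$,*
$$\langle\xi(t),z'(t)-z(t)\rangle\ge\begin{cases}h&\text{if }(t,\xi(t))\in\mathcal K,\\-\eta&\text{otherwise.}\end{cases}$$

**Proof.** For each $(t_j,\xi_j)\in\mathcal K$, choose a closed neighborhood $Q_j$ of $t_j$ with $\xi_j\notin N_{Q_j}(G_{t_j},\bar z(t_j))$. Let $\delta_j$ and $L_j$ be given by Lemma 2.3. Shrink $Q_j$ so that $G_t=G_{t_j}$ and $|\bar z(t)-\bar z(t_j)|<\delta_j/2$ on it. Choose a closed neighborhood $V_j\subset\operatorname{int}Q_j$ of $t_j$. Finitely many of the sets $V_j\times\mathbb B(\xi_j,1/(4L_j))$, say those with $j=1,\dots,\ell$, cover $\mathcal K$. Put $L=1+4\sum_jL_j$, and take $\delta$ with $(L+1)\delta\le\delta_j/2$ for all $j$.

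By Urysohn's lemma there are maps $\theta_j:T\to[0,1]$ such that

- $\theta_j=1$ at the points of $T'\cap V_j$ where $|\xi(t)-\xi_j|\le1/(4L_j)$;
- $\theta_j=0$ outside $\operatorname{int}Q_j$, and at the points of $T'$ where $|\xi(t)-\xi_j|\ge1/(2L_j)$.

For $j=1,\dots,\ell$ in turn, modify the current section on $Q_j$ by Lemma 2.3. Use the direction $\xi_j$, the function $4h\theta_j$, and a tolerance $\eta'$ with $2\ell\eta'\le\min\{\eta,h\}$. Each result is a section on $T$. The total displacement never exceeds $Lh$, so every application is legitimate. On $T'$, the $j$-th increment $\Delta_j$ satisfies
$$\langle\xi(t),\Delta_j(t)\rangle\ge4h\theta_j(t)-\eta'-\frac{4hL_j\theta_j(t)+\eta'}{2L_j}\ge2h\theta_j(t)-2\eta'.$$
If $(t,\xi(t))\in\mathcal K$, then some $\theta_j(t)$ equals $1$. Summing over $j$ finishes the proof. □

Call a finite family $(t_i,\xi_i)_{i\in I}$ *admissible* if $\xi_i=(u_i^*,v_i^*)\in N(t_i)$ for all $i$ and no isolated point of $T$ occurs more than once among the $t_i$.

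**Theorem 2.5.** *Let $T$ be a compact Hausdorff space and assume* (H). *Then $\operatorname{reg}\mathbf F((\bar x,\bar u)\,|\,\bar b)=1/\rho$, where*
$$\rho=\inf\Big\{\Big\|\sum_{i\in I}A(t_i)^{\mathsf T}v_i^*\Big\|_*+\sum_{i\in I}\big\|B(t_i)^{\mathsf T}v_i^*-u_i^*\big\|_*\Big\}\tag{2.4}$$
*and the infimum is over the admissible families with $\sum_i\|v_i^*\|_*=1$. Families with at most $n+1$ members give the same infimum.*

**Proof.** For $\kappa>0$ and any finite family in $T\times Z$, put
$$\Theta\big((t_i,\xi_i)_i\big)=\sum_i\|v_i^*\|_*-\kappa\Big\|\sum_iA(t_i)^{\mathsf T}v_i^*\Big\|_*-\kappa\sum_i\|B(t_i)^{\mathsf T}v_i^*-u_i^*\|_*.$$
Given a map $e:T\to\mathbb R^m$ with $\|e\|_\infty\le1$, define the compact convex sets
$$M_t(p,\tau)=\{(w,\ \tau e(t)-A(t)p-B(t)w)\mid\|w\|\le\kappa\tau\},\qquad\tau\ge0,\ \|p\|\le\kappa\tau.$$
They describe the increments of $z(t)$ when $b$ changes by $\tau e$, $x$ changes by $p$, and $u(t)$ changes by at most $\kappa\tau$. For $h\ge0$ and $\|q\|\le\kappa$,
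$$M_t(p+hq,\tau+h)=M_t(p,\tau)+hM_t(q,1).\tag{2.5}$$
Fix $c\ge\max\{1,\kappa\}$, independent of $t$, $e$, $p$ and $\tau$, such that $|\cdot|\le c\tau$ on $M_t(p,\tau)$.

Let $\rho'\ge\rho$ be the infimum (2.4) restricted to families with at most $n+1$ members. It suffices to prove $1/\rho\le\operatorname{reg}\mathbf F\le1/\rho'$.

***Proof of the inequality*** $\operatorname{reg}\mathbf F\le1/\rho'$.

We may assume $\rho'>0$. Fix $\kappa>1/\rho'$ and $\varepsilon\in(0,1)$. Then $\Theta\le0$ on the admissible families with at most $n+1$ members.

*Step 1. There is an open set $\mathcal W\supset\mathcal N$ in $T\times\mathbb S$ such that*
$$\Theta\big((t_i,\lambda_i\xi_i)_{i\le\ell}\big)<\varepsilon\tag{2.6}$$
*whenever $\ell\le n+1$, the $t_i$ are distinct, $(t_i,\xi_i)\in\mathcal W$, and $\lambda$ lies in the unit simplex.*

For fixed $\ell$, consider the tuples in $(T\times\mathbb S)^\ell$ that repeat no isolated index and violate (2.6) for some $\lambda$. They form a closed set disjoint from $\mathcal N^\ell$. By the tube lemma, this set is disjoint from $\mathcal W^\ell$ for some open $\mathcal W\supset\mathcal N$. Intersect these neighborhoods over $\ell\le n+1$.

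Let $\delta$ and $L$ be given by Lemma 2.4 for $\mathcal K=(T\times\mathbb S)\setminus\mathcal W$.

*Step 2. Let $z_0$ be a section with $|z_0-\bar z|_\infty\le\delta/2$, let $\|e\|_\infty\le1$, and let $0<s\le\delta/(2c+8)$. Then there are $p$ with $\|p\|\le\kappa s$ and a section $z$ such that, in the Euclidean distance,*
$$d\big(z(t)-z_0(t),M_t(p,s)\big)\le4\varepsilon s\quad\text{for all }t\in T.\tag{2.7}$$

The argument is in the spirit of the multidirectional mean value inequality [5]. Consider the triples $(p,\tau,z)$ in which $0\le\tau\le s$, $\|p\|\le\kappa\tau$ and $z$ is a section. They form a complete metric space under the maximum of the three distances. Put
$$\psi(t)=d\big(z(t)-z_0(t),M_t(p,\tau)\big),\qquad\Phi(p,\tau,z)=\max\{\varepsilon s,\max_T\psi\}+3\varepsilon(s-\tau).$$
The function $\Phi$ is continuous and nonnegative, and $\Phi(0,0,z_0)=4\varepsilon s$. Ekeland's principle gives a triple with $\Phi(p,\tau,z)\le4\varepsilon s$ and
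$$\Phi(\cdot)\ge\Phi(p,\tau,z)-\frac{\varepsilon}{2Lc}\,\operatorname{dist}\big(\cdot,(p,\tau,z)\big).\tag{2.8}$$
In particular $|z-z_0|_\infty\le(c+4)s$, and hence $|z-\bar z|_\infty\le\delta$. If $\tau=s$, we have (2.7). Suppose that $\tau<s$.

Put $\psi_0=\max_T\psi$. If $\psi_0<\varepsilon s$, then increasing $\tau$ by a small $h$ lowers $\Phi$ by $3\varepsilon h$, contrary to (2.8). Thus $\psi_0\ge\varepsilon s$.

On $T'=\{\psi\ge\psi_0/2\}$, let $\xi(t)=(u^*(t),v^*(t))$ be the unit vector pointing from $z(t)-z_0(t)$ to its Euclidean projection on $M_t(p,\tau)$. It depends continuously on $t$. Put
$$g_t(q)=\|v^*(t)\|_*-\kappa\|B(t)^{\mathsf T}v^*(t)-u^*(t)\|_*-\langle A(t)^{\mathsf T}v^*(t),q\rangle$$
and $T''=\{t\in T'\mid(t,\xi(t))\in\mathcal W\}$. For at most $n+1$ distinct indices $t_i\in T''$, the minimax theorem and (2.6) give
$$\min_{\|q\|\le\kappa}\max_ig_{t_i}(q)=\max_\lambda\Theta\big((t_i,\lambda_i\xi(t_i))_i\big)<\varepsilon.$$
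By Helly's theorem, a single $q$ with $\|q\|\le\kappa$ satisfies $g_t(q)\le\varepsilon$ for all $t\in T''$. Let $y_t$ minimize $\langle\xi(t),\cdot\rangle$ on $M_t(q,1)$. Then $\langle\xi(t),y_t\rangle\le g_t(q)\le\varepsilon$ on $T''$, and $\langle\xi(t),y_t\rangle\le c$ on all of $T'$.

For small $h>0$, apply Lemma 2.4 with $ch$ in place of $h$ and with $\eta=\varepsilon h$. We obtain a section $z'$ with $|z'-z|_\infty\le Lch$. The vectors $\Delta_t=hy_t-(z'(t)-z(t))$ satisfy
$$\langle\xi(t),\Delta_t\rangle\le2\varepsilon h,\qquad|\Delta_t|\le(L+1)ch\quad\text{for all }t\in T'.$$
Let $\psi'$ correspond to the triple $(p+hq,\tau+h,z')$. By (2.5), uniformly on $T'$,
$$\psi'(t)\le|\psi(t)\xi(t)+\Delta_t|\le\psi(t)+\langle\xi(t),\Delta_t\rangle+\frac{|\Delta_t|^2}{2\psi(t)}\le\psi_0+2\varepsilon h+O(h^2).$$
Outside $T'$ we have $\psi'\le\psi_0/2+(L+1)ch$. So $\Phi$ falls by at least $\varepsilon h-O(h^2)$ over a distance of at most $Lch$. This contradicts (2.8).

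*Step 3. Iteration.*

Let $b_0\in\mathbf F(x_0,u_0)$ be near the reference point, with section $z_0$, and let $b\ne b_0$ be near $\bar b$. Apply Step 2 with $s=\|b-b_0\|_\infty$ and $e=(b-b_0)/s$. Write $z=(u_1,v_1)$, $x_1=x_0+p$ and $b_1=Ax_1+Bu_1+v_1$. Then $b_1\in\mathbf F(x_1,u_1)$, and (2.7) gives
$$\|(x_1,u_1)-(x_0,u_0)\|\le(\kappa+c'\varepsilon)s,\qquad\|b-b_1\|_\infty\le c'\varepsilon s,$$
where $c'$ depends only on $B$ and the norms.

Take $\varepsilon<1/c'$ and repeat. The sections move by at most $(c+4)s/(1-c'\varepsilon)$ in total. Hence Step 2 remains applicable if the initial data are close enough to the reference point. The iterates converge to a point of $\mathbf F^{-1}(b)$ within $(\kappa+c'\varepsilon)s/(1-c'\varepsilon)$ of $(x_0,u_0)$. Apply Theorem 1.1(i), and let $\varepsilon\downarrow0$ and $\kappa\downarrow1/\rho'$.

***Proof of the inequality*** $\operatorname{reg}\mathbf F\ge1/\rho$.

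Let $\kappa>\operatorname{reg}\mathbf F$. We must show that $\Theta\le0$ on all admissible families. Suppose instead that $\Theta=3\ell\sigma>0$ for an admissible family $(t_i,\xi_i)_{i\le\ell}$.

By (1.1) there is $\delta_1>0$ with the following property. For every section $z$ with $|z-\bar z|_\infty\le\delta_1$, every $e$ with $\|e\|_\infty\le1$, and every $0<s\le\delta_1$, there are $p$ and a section $z'$ such that
$$\|p\|\le\kappa s,\qquad z'(t)-z(t)\in M_t(p,s)\quad\text{for all }t\in T.\tag{2.9}$$
By Tietze's theorem and (R1), there is $\delta_2>0$ such that any section over a closed subset of $T$ that is within $\delta_2$ of $\bar z$ extends to a section over $T$ within $\delta_1$ of $\bar z$.

*Step 4. We place the obstructions to extension on disjoint closed sets $Q_1,\dots,Q_\ell$.*

The construction is successive. The set $Q_i$ will contain none of $t_1,\dots,t_\ell$, except that $Q_i=\{t_i\}$ when $t_i$ is isolated. By admissibility, $t_i$ therefore lies in none of the earlier sets.

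Choose a closed neighborhood $Q$ of $t_i$ that misses $Q_1,\dots,Q_{i-1}$ and all $t_j\ne t_i$. If $t_i$ is isolated, take $Q=\{t_i\}$. We require that, on $Q$, we have $G_t=G_{t_i}$, $|\bar z(t)-\bar z(t_i)|<\delta_2/3$, and
$$\kappa\|(A(t)-A(t_i))^{\mathsf T}v_i^*\|_*+\kappa\|(B(t)-B(t_i))^{\mathsf T}v_i^*\|_*\le\sigma.\tag{2.10}$$

Since $\xi_i\in N_Q(G_{t_i},\bar z(t_i))$, some $w_i\in G_{t_i}\cap\mathbb B(\bar z(t_i),\delta_2/3)$ is $Q$-critical for a function $\varphi_i$ with $\varphi_i(w_i)=0$ and $|\nabla\varphi_i(w_i)-\xi_i|<\sigma/c$. The number $\varepsilon$ in Definition 2.1 may be decreased. Choose it as $\varepsilon_i<\delta_2/3$, so small that
$$|\nabla\varphi_i-\xi_i|\le\sigma/c\quad\text{on }\mathbb B(w_i,\varepsilon_i).\tag{2.11}$$
Put $\tau_i=\varepsilon_i/(4c)$ and $O_i=\{w\in G_{t_i}\cap\mathbb B(w_i,\varepsilon_i)\mid\varphi_i(w)>0\}$.

There are maps $\alpha:P\to O_i$, with $P\subset Q$ closed and with values arbitrarily close to $w_i$, that have no extension $Q\to O_i$. If $P\ne\emptyset$, we may assume $t_i\in P$: otherwise adjoin $t_i$ and assign to it any value of $\alpha$. Take the values close enough to $w_i$. Then Tietze's theorem and the retraction extend $\alpha$ to a map
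$$\alpha_i:Q\to G_{t_i}\cap\mathbb B(w_i,\varepsilon_i/4)\quad\text{with}\quad\varphi_i\circ\alpha_i>-\sigma\tau_i/2.$$
Define closed sets $P_i\subset Q_i\subset Q$ as follows.

- If $t_i$ is isolated, put $Q_i=Q$ and $P_i=P$.
- If $t_i$ is not isolated and $P=\emptyset$, then $O_i=\emptyset$. Let $Q_i$ be one point of $Q\setminus\{t_i\}$, and put $P_i=\emptyset$.
- Otherwise, choose a relatively open neighborhood $V$ of $t_i$ in $Q$ with $\alpha_i(\overline V)\subset O_i$. Put $Q_i=Q\setminus V$ and $P_i=(P\cup\overline V)\cap Q_i$.

In every case $\alpha_i(P_i)\subset O_i$, and
$$\alpha_i|_{P_i}\text{ has no extension }Q_i\to O_i.\tag{2.12}$$
In the third case, such an extension could be pasted with $\alpha_i|_{\overline V}$ to extend $\alpha$ over $Q$.

*Step 5. Regularity removes one of the obstructions.*

Choose $\mu>0$ such that $\mu<\sigma\tau_i/2$ and $\varphi_i\circ\alpha_i>\mu$ on $P_i$, for all $i$. Since the $Q_i$ are disjoint, there is a map $e$ with $\|e\|_\infty\le1$ and $\langle v_i^*,e(t)\rangle=\|v_i^*\|_*$ on $Q_i$.

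By (R1), we can fix $0<s\le\min\{\delta_1,\tau_1,\dots,\tau_\ell\}$ so small that the following holds for each $i$. At the points of $\mathbb B(w_i,3\varepsilon_i/4)$ within $cs$ of $G_{t_i}$, the retraction onto $G_{t_i}$ is defined, moves the point by less than $\varepsilon_i/4$, and changes $\varphi_i$ by less than $\mu$.

We start with the maps $\alpha_i|_{Q_i}$ and update one of them in each round. Let $\nu_i$ count the updates of the $i$-th map. We continue as long as $\nu_is<\tau_i$ for all $i$. An update will move a map by at most $cs$, so at the start of a round the $i$-th map has values in $\mathbb B(w_i,\varepsilon_i/2)$.

In a round, extend the current maps to a section $z$ within $\delta_1$ of $\bar z$, and take $p$ and $z'$ from (2.9). The numbers
$$s\|v_i^*\|_*-\kappa s\|B(t_i)^{\mathsf T}v_i^*-u_i^*\|_*-\langle A(t_i)^{\mathsf T}v_i^*,p\rangle,\qquad i=1,\dots,\ell,$$
have sum at least $s\Theta$. Hence one of them is at least $3\sigma s$. For that $i$, (2.9) and (2.10) give $\langle\xi_i,z'-z\rangle\ge2\sigma s$ on $Q_i$. Then (2.11) gives
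$$\varphi_i(z'(t))\ge\varphi_i(z(t))+\sigma s\quad\text{for all }t\in Q_i.$$
Replace the $i$-th map by $z'|_{Q_i}$, and leave the others unchanged.

After finitely many rounds, $\nu_is\ge\tau_i$ for some $i$. Interpolate the successive versions of this map piecewise affinely. We obtain a homotopy $Q_i\times[0,1]\to\mathbb B(w_i,3\varepsilon_i/4)$ that starts at $\alpha_i$ and stays within $cs$ of $G_{t_i}$. Along it, $\varphi_i>\mu$ on $Q_i\times\{1\}$ and, by concavity, on $P_i\times[0,1]$. After retraction, both of these sets are mapped into $O_i$. Now (R2), with time reversed, extends $\alpha_i|_{P_i}$ to a map $Q_i\to O_i$. This contradicts (2.12). □

For the linear system of [3], the cone $N(t)$ is $\mathbb R_+$ at an active inequality, $\{0\}$ at an inactive one, and $\mathbb R$ at an equation. Thus (2.4) becomes [3, Corollary 2.5]. If $T$ is a point and $n=0$, it becomes Mordukhovich's coderivative formula [19].

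**Remark 2.6.** The upper bound for the modulus used Definition 2.1 only for the functions (2.1). Let $N^\circ(t)\subset N(t)$ be the cones obtained when only nonnegative multiples of these functions are admitted, and let $\rho^\circ\ge\rho$ be the corresponding infimum. The same proof gives $\operatorname{reg}\mathbf F\le1/\rho^\circ$. Hence Theorem 2.5 also holds with $N^\circ$ in place of $N$.

## 3 Radius theorem and dependence on the index space

We begin with the Eckart–Young equality for systems that have recourse variables only. We make no claim about the radius when $n\ge1$.

**Theorem 3.1.** *Assume* (H) *and $n=0$. Then $\operatorname{rad}\mathbf F=1/\operatorname{reg}\mathbf F$. If the radius is finite, it is attained by adding to $B$ a constant matrix of rank at most one.*

**Proof.** By Theorem 1.1(iii), it suffices to find such a matrix of norm $\rho$ when $\rho<\infty$. Since $n=0$, families with one member suffice in (2.4). Since $T$ is compact and $N$ has closed graph, the infimum is attained. So there are $t$ and $(u^*,v^*)\in N(t)$ with $\|v^*\|_*=1$ such that $g=B(t)^{\mathsf T}v^*-u^*$ satisfies $\|g\|_*=\rho$.

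Choose $e\in\mathbb R^m$ with $\|e\|=\langle v^*,e\rangle=1$, and put $D=-eg^{\mathsf T}$. The operator $u\mapsto Du(\cdot)$ has norm $\rho$. Replacing $B$ by $B+D$ and $\bar b$ by $\bar b+D\bar u$ changes neither $\bar z$ nor $N$. Since $(B(t)+D)^{\mathsf T}v^*=u^*$, the perturbed system is not metrically regular, by Theorem 2.5. □

We now ask what the modulus remembers about $T$. For a Euclidean neighborhood retract $\Lambda$, write $\Lambda\in\operatorname{AE}(Q)$ if every map from a closed subset of $Q$ into $\Lambda$ extends over $Q$. One then calls $\Lambda$ an *absolute extensor* for $Q$; the empty space is not one. This is the basic notion of extension theory [10], [11].

By homotopy extension, as in (R2), the property depends only on the homotopy type of $\Lambda$. It passes from $Q$ to its closed subsets and, by successive extension, to finite unions of closed sets. Alexandroff's theorem [12] states that $S^j\in\operatorname{AE}(Q)$ if and only if $\dim Q\le j$.

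**Lemma 3.2.** *Let $G$, $z$, $\varphi$ and $O$ be as in Definition 2.1.*

(i) *Suppose that the inclusions $O\cap\mathbb B(z,\delta)\subset O\cap\mathbb B(z,\varepsilon)$ are homotopy equivalences for all small $\delta<\varepsilon$, and that these sets have the homotopy type of $\Lambda$. Then $z$ is $Q$-critical if and only if $\Lambda\notin\operatorname{AE}(Q)$.*

(ii) *If $G$ is a finite union of convex polyhedra, with tangent cone $K$ at $z$, then* (i) *applies with $\Lambda=K^+:=\{w\in K\mid\langle\nabla\varphi(z),w\rangle>0\}$.*

**Proof.** (i) If $\Lambda\in\operatorname{AE}(Q)$, every extension problem in $O\cap\mathbb B(z,\varepsilon)$ is solvable for small $\varepsilon$. Conversely, suppose that $z$ is not critical. A map from a closed subset of $Q$ into $O\cap\mathbb B(z,\varepsilon)$ is homotopic to a map into $O\cap\mathbb B(z,\delta)$. For small $\delta$ the latter extends, and by (R2) so does the former.

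(ii) Let $z=0$ and let $\varepsilon$ be small. By concavity, $O\cap\mathbb B(0,\varepsilon)$ lies in $K^+$ and is invariant under multiplication by $\lambda\in(0,1]$. By differentiability, multiplication by a small $\lambda$ carries any compact subset of $K^+$ into it. Its inclusion in $K^+$ is therefore a weak homotopy equivalence, and a homotopy equivalence by Whitehead's theorem. □

**Example 3.3.** We prove (1.3). Here $G=\{(u,v)\mid v\le\sum_j\omega_j|u_j|\}$ and $B=0$. Consider a boundary point of $G$ with tangent cone $K$, and put $D=\{j\mid u_j=0\}$. Let $\xi=(u^*,v^*)\ne0$ belong to $\hat N_Q$ at this point.

If $K+w\subset K$ and $\langle\xi,w\rangle>0$, then $K^+$ is star-shaped about $w$, which Lemma 3.2 excludes. Apply this to $w=(0,-1)$, to $w=(\pm e_j,-\omega_j)$, and, for $j\notin D$, to $w=\pm(e_j,\omega_j\operatorname{sign}u_j)$. It follows that we can normalize $v^*=1$, that $|u_j^*|\le\omega_j$ for all $j$, and that $u_j^*=-\omega_j\operatorname{sign}u_j$ for $j\notin D$.

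For any $\xi$ of this form, $K^+$ has the homotopy type of
$$\Big\{w\in\mathbb R^D\ \Big|\ \sum_{j\in D}(\omega_j|w_j|+u_j^*w_j)>0\Big\}.$$
This set is star-shaped if $|u_j^*|=\omega_j$ for some $j\in D$, and equals $\mathbb R^D\setminus\{0\}$ otherwise. By Alexandroff's theorem, nonzero normals exist exactly when $|D|\le\dim Q$, and one may then take $u_j^*=0$ on $D$.

Every set $D$ occurs arbitrarily close to the origin. Hence the least $\ell_1$-norm of $u^*$ with $(u^*,1)\in N(t)$ is $\sum_{j>d(t)}\omega_j$, and (2.4) gives (1.3). □

For a semialgebraic constraint, finitely many extension problems suffice for all index spaces at once.

**Theorem 3.4.** *Let $F$ have a closed semialgebraic graph $G$. There are compact polyhedra $\Lambda_1,\dots,\Lambda_\ell$, possibly empty, and cone-valued mappings $N_1,\dots,N_\ell:G\rightrightarrows Z$ with closed semialgebraic graphs, all depending only on $G$, such that the following holds. For any compact Hausdorff space $T$, put*
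$$T_j=\{t\in T\mid\Lambda_j\notin\operatorname{AE}(Q)\text{ for every closed neighborhood }Q\text{ of }t\}.$$
*Then, for every system (1.2) with $F_t=F$ and every reference point, Theorem 2.5 holds with $N(t)$ replaced by $\{0\}\cup\bigcup\{N_j(\bar z(t))\mid t\in T_j\}$.*

**Proof.** The functions (2.1) form a semialgebraic family $\varphi_\pi$, with parameter $\pi=(\xi,a,r,\gamma,s)$. Consider the semialgebraic family of sets
$$\{w\in G\mid|w-z|=\varepsilon,\ \varphi_\pi(w)>\varphi_\pi(z)\},\qquad z\in G,\ \varepsilon>0.$$
By Hardt's theorem [2, Section 9.3], the space of triples $(\pi,z,\varepsilon)$ splits into finitely many semialgebraic sets $D_1,\dots,D_\ell$, over each of which the family is topologically a product. The fiber over $D_j$ is semialgebraic, so it has the homotopy type of a compact polyhedron $\Lambda_j$.

Let $E_j$ be the set of $(\pi,z)$ such that $(\pi,z,\varepsilon)\in D_j$ for all small $\varepsilon$. These sets are semialgebraic and partition the space of pairs $(\pi,z)$. For $(\pi,z)\in E_j$, the trivialization identifies $O\cap\mathbb B(z,\varepsilon)$ with the product of the fiber and $(0,\varepsilon)$, compatibly for all small $\varepsilon$. By Lemma 3.2(i), $z$ is $Q$-critical for $\varphi_\pi$ exactly when $\Lambda_j\notin\operatorname{AE}(Q)$.

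Define the graph of $N_j$ as the closure of
$$(G\times\{0\})\cup\{(z,\lambda\nabla\varphi_\pi(z))\mid(\pi,z)\in E_j,\ \lambda\ge0\}.$$
Closure commutes with finite unions. For all sufficiently small closed neighborhoods $Q$ of $t$, the set $\{j\mid\Lambda_j\notin\operatorname{AE}(Q)\}$ equals $\{j\mid t\in T_j\}$. So the cone in the statement is $N^\circ(t)$, and Remark 2.6 applies. □

Conversely, every compact polyhedron is needed for some system.

**Lemma 3.5.** *Let $C\ne\{0\}$ be a closed semialgebraic cone, let $\Sigma=\{u\in C\mid\|u\|=1\}$, and let $\beta\ge0$. Consider the system*
$$u(t)\in C,\qquad\|u(t)\|+\beta y(t)\ge b(t),\quad t\in T,\tag{3.1}$$
*with recourse $(u,y)$ normed by $\max\{\|u\|,|y|\}$. Its modulus at the origin is $1/(1+\beta)$ if $\Sigma\in\operatorname{AE}(T)$, and $1/\beta$ otherwise.*

**Proof.** Constant right-hand sides show that the modulus is at least $1/(1+\beta)$. Changing only $y$ shows that it is at most $1/\beta$.

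Suppose that $\Sigma\in\operatorname{AE}(T)$. Let $(u,y)$ solve (3.1), and let $h,\eta>0$. Extend $u/\|u\|$ from $\{\|u\|\ge\eta\}$ to a map $g:T\to\Sigma$. The pair $((\|u\|+h)g,\ y+h)$ lies within $h+2\eta$ of $(u,y)$ and raises the left-hand side by $(1+\beta)h$. Theorem 1.1(i) gives the first value.

Now suppose that a map $g:P\to\Sigma$, with $P$ closed, does not extend over $T$. Let $\kappa$ exceed the modulus. Extend $g$ to a neighborhood of $P$ and multiply by a small cutoff function. This gives a map $u:T\to C$ of small norm, equal to $rg$ on $P$ for some $r>0$.

For small $s>0$, the system with $b=\|u\|+s$ has a solution $(u',y')$ within $\kappa s$ of $(u,0)$. If $u'$ had no zero, then $u'/\|u'\|$ would be close, and hence homotopic, to $g$ on $P$. By (R2), $g$ would extend. So $u'$ vanishes at some $t$, and there $\beta\kappa s\ge\beta y'(t)\ge s$. This gives the second value. □

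Any nonempty compact polyhedron $\Lambda$ can be realized as a subcomplex of a standard simplex. Take for $C$ the cone over it, with the $\ell_1$-norm. Then $\Sigma=\Lambda$. The system (3.1) consists of $u\ge0$, one linear inequality, and the conditions $\prod_{j\in D}u_j=0$ for the nonempty vertex sets $D$ that do not span a face. We call it a *complementarity system*.

A system has *constant data* if $A$, $B$, $F_t$, $\bar u$ and $\bar b$ do not depend on $t$. It can then be posed over any index space $T$, and we write $\operatorname{reg}_T$ for its modulus.

**Theorem 3.6.** (a) *For infinite compact Hausdorff spaces $T$ and $T'$, the following are equivalent:*

(i) *every compact polyhedron in $\operatorname{AE}(T')$ belongs to $\operatorname{AE}(T)$;*

(ii) *$\operatorname{reg}_T\le\operatorname{reg}_{T'}$ for every system with constant data in which $F$ has a closed semialgebraic graph;*

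(iii) *every complementarity system that is metrically regular at the origin over $T'$ is so over $T$.*

(b) *For a system as in* (ii) *with $n=0$, there are finitely many compact polyhedra $\Lambda_j$ and numbers $\kappa_j\in[0,\infty]$, $j\ge1$, and a number $\kappa_0\in[0,\infty]$, such that*
$$\operatorname{reg}_T=\max\big(\{\kappa_0\}\cup\{\kappa_j\mid\Lambda_j\notin\operatorname{AE}(T)\}\big)\quad\text{for every }T.\tag{3.2}$$
*Conversely, let $\Lambda_1,\dots,\Lambda_\ell$ be nonempty compact polyhedra, and let $0<\kappa_0<\kappa_j\le\infty$. Then (3.2) is the modulus of such a system in which $\operatorname{gph}F$ is a finite union of convex polyhedra.*

**Proof.** In Theorem 3.4, the set $T_j$ is nonempty exactly when $\Lambda_j\notin\operatorname{AE}(T)$. This follows from compactness and the two permanence properties of absolute extensors.

(a) (i)⇒(ii). If $T_j$ contains an isolated point of $T$, then $\Lambda_j$ is empty and $T_j=T$. Since $T$ is infinite and compact, every nonempty $T_j$ therefore contains a nonisolated point of $T$. For constant data, the infimum (2.4) thus runs over all finite families of vectors from
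$$\bigcup\{N_j(\bar z)\mid\Lambda_j\notin\operatorname{AE}(T)\}.$$
By (i), this set is contained in the corresponding set for $T'$, which gives (ii).

The implication (ii)⇒(iii) is immediate, and (iii)⇒(i) follows from Lemma 3.5 with $\beta=0$.

(b) For $n=0$, families with one member suffice. Take $\kappa_0=0$ and
$$1/\kappa_j=\inf\{\|B^{\mathsf T}v^*-u^*\|_*\mid(u^*,v^*)\in N_j(\bar z),\ \|v^*\|_*=1\}.$$
For the converse, take the complementarity system of $\Lambda_j$ with $\beta_j=\kappa_0/(\kappa_j-\kappa_0)$, and divide the left-hand side of its inequality by $\kappa_0(1+\beta_j)$. By Lemma 3.5, its modulus is $\kappa_0$ if $\Lambda_j\in\operatorname{AE}(T)$, and $\kappa_j$ otherwise. The product of these systems, with maximum norms, has modulus (3.2). □

These conditions can often be decided by cohomology. For an abelian group $\Gamma$, the cohomological dimension of a compact metric space satisfies $\dim_\Gamma T\le i$ exactly when the Eilenberg–MacLane complex $K(\Gamma,i)$ is an absolute extensor for $T$ [11]. If $T$ is finite-dimensional and $\Lambda$ is simply connected, Dranishnikov's theorem [10] states that $\Lambda\in\operatorname{AE}(T)$ if and only if $\dim_{H_i(\Lambda)}T\le i$ for all $i\ge1$.

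**Example 3.7.** We return to (1.4). The rank condition defines the cone
$$C=\{(\alpha^p,\alpha^{p-1}\beta,\dots,\beta^p)\mid\alpha,\beta\in\mathbb C\}.$$
Thus $\Sigma$ is the lens space $S^3/\mathbb Z_p$, which is the $3$-skeleton of $K(\mathbb Z_p,1)=S^\infty/\mathbb Z_p$.

Let $T$ be a compact metric space of dimension two. Any map from a closed subset of $T$ into $K(\mathbb Z_p,1)$ can be deformed out of the cells of dimension at least four, without moving the values that lie in $\Sigma$. Hence $\Sigma\in\operatorname{AE}(T)$ if and only if $\dim_{\mathbb Z_p}T\le1$.

The Pontryagin surfaces satisfy $\dim_{\mathbb Z_p}\Pi_p=2$ and $\dim_{\mathbb Z_p}\Pi_q=1$ for $q\ne p$ [11]. By Lemma 3.5, the modulus of (1.4) is infinite over $\Pi_p$ and equals $1$ over every other $\Pi_q$. So these spaces, which all have the same dimension, are pairwise incomparable in the sense of Theorem 3.6(a). □

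## 4 Nonlinear constraints

Consider finally the system
$$b(t)\in f(t,x,u(t))+F_t(u(t))\quad\text{for all }t\in T.\tag{4.1}$$
Assume (H), and let $f$ and its derivative with respect to $(x,u)$ be continuous on $T\times\mathbb R^n\times\mathbb R^k$. Given a solution $(\bar x,\bar u)$ for $\bar b$, put
$$A(t)=\nabla_xf(t,\bar x,\bar u(t)),\qquad B(t)=\nabla_uf(t,\bar x,\bar u(t)),\qquad\bar z(t)=\big(\bar u(t),\ \bar b(t)-f(t,\bar x,\bar u(t))\big).$$

**Corollary 4.1.** *With these data, the modulus of (4.1) is $1/\rho$, where $\rho$ is given by (2.4). If $n=0$, its radius is $\rho$.*

**Proof.** Since $T$ is compact, the derivative of $f$ is uniformly continuous in $(x,u)$ on bounded sets, uniformly in $t$. The operator $(x,u)\mapsto f(\cdot,x,u(\cdot))$ is therefore strictly differentiable at $(\bar x,\bar u)$, with derivative $(x,u)\mapsto Ax+Bu$. By Theorem 1.1(ii), linearization changes neither the modulus of (4.1) nor the modulus of any linear perturbation of it. Theorems 2.5 and 3.1 now apply. □
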